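# Short proofs of the regret bounds for infinite horizon Pareto multi-armed bandit algorithms

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-armed bandits, Pareto dominance, Upper confidence bounds, Two-sample Hoeffding inequality

**Abstract:** Drugan and Manderick bounded the regret of exploitative Pareto UCB1 independently of the size of the Pareto front. We prove this bound in a few lines, with a smaller additive constant, by applying Hoeffding's inequality once to the difference of two arms. The gap of an arm is measured per objective, as the original argument requires. The printed statement uses a Euclidean gap instead, and we show that in this form it holds exactly when there are at most three objectives. We also give a short proof of their bound for exploitative Pareto UCB2, with the printed constants.

## 1 Introduction

In a multi-objective multi-armed bandit, each of $K$ arms returns random vectors in $[0,1]^D$. Pareto UCB algorithms add a confidence term to each empirical mean vector and play arms whose resulting index is non-dominated. Drugan and Nowé (2013) introduced Pareto UCB1, which plays one such arm per round. Drugan and Manderick (2015) proposed an *exploitative* variant that plays all of them. Their main result, Theorem 1 of their paper, bounds its regret after $n$ plays by

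$$\sum_{i\notin\mathcal A^*}\frac{8\ln(n\sqrt[4]{D})}{\Delta_i}+\Big(1+\frac{\pi^2}{3}\Big)\sum_{i\notin\mathcal A^*}\Delta_i, \tag{1}$$

where $\mathcal A^*$ is the Pareto front and $\Delta_i$ is the gap of arm $i$.

The proofs of such bounds that we know follow Auer et al. (2002). A suboptimal pull is attributed to one of three events: the arm is overestimated, a better arm is underestimated, or the confidence term is still large. The first two events are estimated separately and summed over time and over sample counts. Bubeck and Cesa-Bianchi (2012) give a compact scalar version, and Wang and Xu (2026) use the same decomposition for reward vectors. The closest work is Öner et al. (2018), who compare each action with the one that dominates it most, and so avoid the size of the front. We borrow that choice. The short analysis of Krishnamurthy (2025) uses a fixed confidence level and does not give the constants in (1).

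Our proof needs neither the three events nor the sum over time. We treat the difference of two empirical means as one sum of independent variables, and we bound the time from below by the number of terms in that sum. One tail estimate and one convergent series then finish the proof. The ingredients are classical. The two-sample inequality is due to Hoeffding (1963), direct two-sample comparisons are common in best arm identification (Kaufmann et al., 2016), and counting pulls by sample size is standard (Lattimore and Szepesvári, 2020).

The statement (1) needs one clarification. Its original proof treats $\Delta_i$ as the margin $\varepsilon_i$ in each objective, which is also the gap used in later work (Öner et al., 2018; Guan and Xu, 2026). The printed definition, however, is $\Delta_i=\sqrt D\,\varepsilon_i$. We settle both readings. With the gap $\varepsilon_i$, the bound holds for every $D$. With the gap $\sqrt D\,\varepsilon_i$, it holds for $D\le3$ and is false for every $D\ge4$.

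Section 2 fixes the notation. Section 3 contains the short proof, which uses nothing from later sections. Section 4 treats Pareto UCB2, Section 5 treats the Euclidean reading of (1), and Section 6 concludes.

## 2 The multi-objective bandit problem

The $k$-th pull of arm $i$ returns $\mathbf X_{i,k}\in[0,1]^D$. These vectors are independent, and for fixed $i$ they are identically distributed with mean $\mu_i$. The coordinates of one vector may be dependent. Let $\bar{\mathbf X}_{i,s}$ be the average of the first $s$ rewards of arm $i$, and let $T_i(n)$ count its pulls among the first $n$ plays.

A vector *dominates* another if it is at least as large in every coordinate and larger in some coordinate. The front $\mathcal A^*$ consists of the arms with non-dominated means. A scalar added to a vector is added to every coordinate.

### 2.1 Gaps and regret

The infimum of the shifts $\varepsilon\ge0$ for which no mean dominates $\mu_i+\varepsilon$ is

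$$\varepsilon_i=\max_h\min_j\,(\mu_h^j-\mu_i^j).$$

This shift has Euclidean length $\Delta_i=\sqrt D\,\varepsilon_i$, and $\Delta_i$ has this meaning from now on. The two corresponding regrets are

$$R(n)=\sum_i\varepsilon_i\,\mathbb E[T_i(n)],\qquad R_p(n)=\sum_i\Delta_i\,\mathbb E[T_i(n)].$$

The second is the *Pareto projection regret*. Arms with zero gap contribute nothing, so all sums and maxima in regret bounds run over arms with $\varepsilon_i>0$. These arms lie outside $\mathcal A^*$.

### 2.2 Comparing two arms

Fix an arm $i$ with $\varepsilon=\varepsilon_i>0$, and an arm $h$ with $\mu_h^j-\mu_i^j\ge\varepsilon$ for all $j$. Write their estimation errors as

$$Y_s=\bar{\mathbf X}_{i,s}-\mu_i,\qquad Z_u=\bar{\mathbf X}_{h,u}-\mu_h.$$

In the algorithms below, the index of an arm that has $s$ samples after $t$ plays is its empirical mean plus a scalar $c(t,s)$. Suppose arm $i$ is selected after $t$ plays, when it has $s$ samples and $h$ has $u$. The index of $h$ does not dominate that of $i$. Hence

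$$Y_s^j-Z_u^j\ \ge\ \varepsilon-c(t,s)+c(t,u)\quad\text{for some }j,\qquad\text{and}\qquad t\ge s+u. \tag{2}$$

We use **Hoeffding's inequality** (Hoeffding, 1963, Theorem 2): if $\xi_1,\dots,\xi_m$ are independent, centred, and lie in intervals of lengths $w_1,\dots,w_m$, then for $z\ge0$,

$$\mathbb P\Big\{\sum_k\xi_k\ge z\Big\}\le\exp\Big(-2z^2\Big/\sum_kw_k^2\Big).$$

## 3 The regret of Pareto UCB1

Put $L_t=\ln(t\sqrt[4]D)$ and $c(t,s)=\sqrt{2L_t/s}$.

### 3.1 Exploitative Pareto UCB1

> **Algorithm 1.** Pull every arm once, then repeat the following round. With $t$ plays made so far, give each arm $k$ the index $\bar{\mathbf X}_{k,T_k(t)}+c(t,T_k(t))$. Pull once every arm whose index is non-dominated.

**Theorem 1.** *Run Algorithm 1 on any $K>1$ reward distributions on $[0,1]^D$. For every $n\ge1$ and every arm with $\varepsilon_i>0$,*

$$\mathbb E[T_i(n)]\le\frac{8\ln(n\sqrt[4]D)}{\varepsilon_i^2}+\frac54 .$$

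*Consequently,*

$$R(n)\le\sum_i\frac{8\ln(n\sqrt[4]D)}{\varepsilon_i}+\frac54\sum_i\varepsilon_i .$$

*Proof.* Let $\ell=\lfloor8L_n/\varepsilon^2\rfloor+1$. Suppose arm $i$ is selected after $t\le n$ plays with $s\ge\ell$ samples. Then $\varepsilon\ge2c(t,s)$, so (2) gives $u$ and $j$ with $Y_s^j-Z_u^j\ge c(t,s)+c(t,u)$. Since $\sqrt a+\sqrt b\ge\sqrt{a+b}$ and $t\ge s+u$,

$$Y_s^j-Z_u^j\ \ge\ \sqrt{2L_{s+u}\Big(\frac1s+\frac1u\Big)}. \tag{3}$$

For fixed $(s,u,j)$, the left side is a sum of $s+u$ independent centred variables with $\sum_k w_k^2=1/s+1/u$. By Hoeffding's inequality, (3) has probability at most $e^{-4L_{s+u}}=(s+u)^{-4}/D$.

Different pulls of arm $i$ have different values of $s$. So $T_i(n)$ is at most $\ell$ plus the number of triples $(s,u,j)$ that satisfy (3), and

$$\mathbb E[T_i(n)]\le\ell+\sum_{s,u\ge1}\frac1{(s+u)^4}\le\ell+\sum_{m\ge2}\frac1{m^3}\le\ell+\frac14.\qquad\square$$

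This is (1) for the gap $\varepsilon_i$, with $1+\pi^2/3$ improved to $5/4$. For $D=1$ it gives the UCB1 theorem of Auer et al. (2002). Multiplying by $\sqrt D$ gives the Euclidean form

$$R_p(n)\le\sum_i\frac{8D\ln(n\sqrt[4]D)}{\Delta_i}+\frac54\sum_i\Delta_i. \tag{4}$$

Section 5 shows that a factor of order $D$ is necessary in (4).

### 3.2 Exploratory Pareto UCB1

The proof uses only that a selected arm has a non-dominated index. Theorem 1 therefore also holds when each round pulls a single such arm, chosen by any rule. Replacing $D$ by $D|\mathcal A^*|$ in $L_t$ gives the corresponding bound for the index of Drugan and Nowé (2013).

## 4 The regret of Pareto UCB2

Fix $0<\alpha<1$ and put $q=1+\alpha$, $\tau(r)=\lceil q^r\rceil$, and

$$a(t,s)=\sqrt{\frac{q\,\ln_+\!\big(et/(Ds)\big)}{2s}},\qquad \ln_+=\max(\ln,0).$$

The positive part keeps the index defined when $et<Ds$. As in Auer et al. (2002), and in the analysis of Drugan and Manderick, an arm with counter $r$ has $\tau(r)$ samples. Counters therefore start at $0$, where the printed pseudo-code has $1$.

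### 4.1 Exploitative Pareto UCB2

> **Algorithm 2.** Pull every arm $k$ once and set $r_k=0$, then repeat the following round. With $t$ plays made so far, give each arm $k$ the index $\bar{\mathbf X}_{k,\tau(r_k)}+a(t,\tau(r_k))$. Pull each arm with a non-dominated index $\tau(r_k+1)-\tau(r_k)$ times, and increase its counter by one.

The next result is Theorem 2 of Drugan and Manderick. Here we keep the separation of the two arms used by Auer et al. We shorten the argument by integrating the tail of a single random variable.

**Theorem 2.** *Run Algorithm 2 on any $K>1$ reward distributions on $[0,1]^D$. If $n\ge\max_iD/(2\Delta_i^2)$, then*

$$R_p(n)\le\sum_i\left(\frac{D(1+\alpha)(1+4\alpha)\ln(2e\Delta_i^2n/D)}{2\Delta_i}+\frac{c_\alpha}{\Delta_i}\right),$$

*where*

$$c_\alpha=1+\frac{D^2qe}{\alpha^2}+D^{\alpha+2}\Big(\frac q\alpha\Big)^{q}\Big(1+\frac{11Dq}{5\alpha^2\ln q}\Big).$$

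*Proof.* Let $G=\{\tau(r):r\ge0\}$ and

$$\eta=\frac{\alpha}{1+4\alpha},\qquad\gamma=2\eta^2\varepsilon^2,\qquad\ell=\frac{(1+4\alpha)\ln(2e\varepsilon^2n)}{2\varepsilon^2}\ge\frac1{2\varepsilon^2}.$$

For $s\ge\ell$ we have $a(n,s)\le\varepsilon\sqrt{(1-3\eta)\ell/s}$, because $q/(1+4\alpha)=1-3\eta$. By Cauchy–Schwarz,

$$a(n,s)+\varepsilon\sqrt{\eta(s-\ell)/s}\le\varepsilon\sqrt{1-2\eta}\le(1-\eta)\varepsilon. \tag{5}$$

Let $N$ be the largest sample count with which arm $i$ is selected before $n$ plays are complete, or $0$ if there is none. Then $T_i(n)\le qN+1$.

Fix a real $x\ge\ell$, and let $s$ be the least element of $G$ with $s\ge x$. If $N\ge x$, arm $i$ was selected with exactly $s$ samples. By (5) and by (2) with $a$ in place of $c$, there are $j$ and $u\in G$ such that

$$Y_s^j\ge\varepsilon\sqrt{\eta(x-\ell)/s}\qquad\text{or}\qquad-Z_u^j\ge\eta\varepsilon+a(x+u,u).$$

Hoeffding's inequality gives

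$$\mathbb P\{N\ge x\}\le De^{-2\eta\varepsilon^2(x-\ell)}+D\Big(\frac De\Big)^q\sum_{u\in G}e^{-\gamma u}\Big(1+\frac xu\Big)^{-q}.$$

Integrate over $x\ge\ell$, using $\int_0^\infty(1+x/u)^{-q}dx=u/\alpha$ and

$$\sum_{u\in G}ue^{-\gamma u}\le2\sum_{r\ge0}q^re^{-\gamma q^r}=\frac{2q}{\alpha}\sum_{r\ge0}(q^r-q^{r-1})e^{-\gamma q^r}\le\frac{2q}{\alpha\gamma}.$$

Since $\Delta_i^2=D\varepsilon^2\le D$, we obtain

$$\mathbb E[T_i(n)]\le q\ell+\frac1{\Delta_i^2}\left(D+\frac{D^2q(1+4\alpha)}{2\alpha}+\frac{D^{\alpha+3}q^2}{\alpha^4}\cdot\frac{(1+4\alpha)^2}{e^{q}}\right).$$

It remains to compare the bracket with $c_\alpha$. From $\ln q\le\alpha$ and $q/\alpha\ge2$,

$$c_\alpha\ge D+\frac{D^2qe}{\alpha^2}+\frac{D^{\alpha+3}q^2}{\alpha^4}\cdot\frac{11}5\,2^\alpha.$$

This exceeds the bracket term by term. For the second term, $(1+4\alpha)/2<e$. For the third, the inequality $z\le e^{z-1}$ at $z=(1+4\alpha)/5$ gives $(1+4\alpha)^2e^{-q}\le25e^{-2.6}e^{0.6\alpha}\le2\cdot2^\alpha$. Multiply by $\Delta_i$ and sum over $i$. $\square$

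### 4.2 Exploratory Pareto UCB2

This proof also uses the selection rule only through (2). The same bound thus holds when one non-dominated arm is played per round, again with no dependence on $|\mathcal A^*|$.

## 5 The Euclidean gap in Pareto UCB1

Read with $\Delta_i=\sqrt D\,\varepsilon_i$, the bound (1) claims a leading term $D$ times smaller than (4). The original argument does not address this stronger claim when $D>1$. We decide it here by a separate, finer argument. Stopping times are used in a related way by Garivier et al. (2018) and by Ren and Zhang (2024).

We use **Wald's identities** in the following form. Let $S_s$ be an adapted random walk with bounded, centred, identically distributed vector steps, each independent of the past. If $T$ is a bounded stopping time, then $\mathbb E S_T=0$ and $\mathbb E\|S_T\|^2=\mathbb E T\cdot\mathbb E\|S_1\|^2$.

**Theorem 3.** *For Algorithm 1, the expression (1) with $\Delta_i=\sqrt D\,\varepsilon_i$ bounds $R_p(n)$ for all instances and all $n$ if and only if $D\le3$.*

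Write $L=L_n$ and $T=T_i(n)$.

*Proof of failure for $D\ge4$.* Take two arms. Arm $h$ always returns $(1,\dots,1)$. Arm $i$ returns $(B_k,1-B_k,\frac12,\dots,\frac12)$, where the $B_k$ are independent fair bits. Then $\varepsilon=\frac12$, and (1) would give $\mathbb E T\le8L+1+\pi^2/3$.

Put $W_s=\sum_{k\le s}(B_k-\frac12)$ and $m=\lfloor8L\rfloor$. We show that for large $n$, on every sample path,

$$T\ge m+|W_m|-1.$$

This suffices, since $\mathbb E|W_m|\to\infty$.

The claim is clear if $T\ge12L$, because $|W_m|\le m/2$. Otherwise, some round starting at $t=n-O(L)$ omits arm $i$. Its sample counts satisfy $s\le T<12L$ and $u=n-O(L)$. The index of $i$ is dominated in that round, so $|W_s|/s+c(t,s)\le\frac12+c(t,u)$. Hence, uniformly over sample paths,

$$|W_s|+\sqrt{2Ls}\le s/2+O(n^{-1/3}).$$

This forces $s\ge8L-o(1)$, so $s\ge m$ and $\sqrt{2Ls}\ge m/2$. Substituting these and $|W_s|\ge|W_m|-(s-m)/2$ gives $s\ge m+|W_m|-o(1)$. $\square$

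In this example $R_p(n)\ge2DL/\Delta_i$ for large $n$, so (4) has the right order in $D$.

*Proof of validity for $D\le3$.* Theorem 1 covers $D=1$. Let $D\in\{2,3\}$ and $x=\mathbb E T$. It suffices to derive a contradiction from

$$x>\frac{8L}{3\varepsilon^2}+1+\frac{\pi^2}3. \tag{6}$$

Since $x\le n$ and $\varepsilon\le1$, (6) gives $n>\frac83\ln n+4.7$. Thus $n\ge12$, $L>2.6$ and $x>11$. It also gives $2L/n<3/4$, so

$$b:=\Big(1-\frac{\sqrt3}2\Big)\sqrt{2L/n}<0.12.$$

*The better arm.* Let $V$ be the supremum of the integers $s\ge1$ such that $-Z_u^j>\frac{\sqrt3}2c(s+u,u)$ for some $u$ and $j$, or $0$ if there are none. For real $v>0$, Hoeffding's inequality gives

$$\mathbb P\{V\ge v\}\le D^{1/4}\sum_{u\ge1}(v+u)^{-3}\le\frac{D^{1/4}}{2v^2}.$$

Put $v_0=2L/(1+b)^2$ and $U=(1+b)\max(V-v_0,0)$. Integrating the tail gives $\mathbb E U\le(1+b)^3D^{1/4}/(4L)<0.2$.

*The last pull.* Let $S_s=sY_s$ with $S_0=0$, and let $M_s=\max_jS_s^j$. We claim that for $s=T-1$,

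$$\varepsilon s-M_s+bs\le\sqrt{2Ls}+U. \tag{7}$$

If $s>V$, apply (2) to the last pull of arm $i$. There $Z_u^j+c(t,u)\ge(1-\frac{\sqrt3}2)c(t,u)\ge b$, because $L_t/u\ge L_t/(t-1)\ge L/(n-1)$. This gives (7).

For the other case, note that $\varepsilon s-M_s$ grows by at most $1$ per step, since $\mu_i^j\le1-\varepsilon$. So if $s\le V$, the left side of (7) is at most $(1+b)s\le(1+b)\sqrt{sv_0}+U$, which equals the right side.

Taking one more step from $T-1$ to $T$, and then applying Jensen's inequality, gives

$$\varepsilon x+b(x-1)\le\sqrt{2Lx}+\mathbb E M_T+1.2. \tag{8}$$

*The maximum.* If $D=2$, repeat a coordinate, so that $S_s\in\mathbb R^3$. Let $\Pi$ be the orthogonal projection onto vectors with coordinate sum zero. Every $z\in\mathbb R^3$ satisfies

$$\max_jz^j\le\tfrac13\textstyle\sum_jz^j+\sqrt{2/3}\,\|\Pi z\|.$$

Checking the vertices shows that $\|\Pi z\|^2\le2/3$ on $[0,1]^3$, so $\mathbb E\|\Pi S_1\|^2\le2/3$. If all rewards of the other arms are revealed at the start, $T\le n$ is a stopping time for the rewards of arm $i$. Wald's identities and Jensen's inequality now give $\mathbb E M_T\le\frac23\sqrt x$.

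*The constants.* By (6) and the inequality $(1-z)^{-1/2}\ge1+z/2$,

$$\varepsilon\sqrt{x/L}\ge\sqrt{8/3}+3.5/x.$$

From $x>11$ and $n\le2^{-1/4}e^L$ we get $b(x-1)\ge0.187\,x\sqrt L\,e^{-L/2}$. Dividing (8) by $\sqrt{Lx}$, and using $\sqrt{8/3}-\sqrt2>0.218$, yields

$$0.218+\frac{3.5}x+0.187\sqrt x\,e^{-L/2}\le\frac2{3\sqrt L}+\frac{1.2}{\sqrt{Lx}}.$$

The arithmetic–geometric mean inequality gives

$$\frac{1.2}{\sqrt{Lx}}\le\frac2x+\frac{0.18}L,\qquad\frac{1.5}x+0.187\sqrt x\,e^{-L/2}\ge0.7e^{-L/3}.$$

Therefore

$$0.7e^{-L/3}\le f(L):=\frac2{3\sqrt L}+\frac{0.18}L-0.218. \tag{9}$$

This is false for $L\ge11$, where $f<0$. On $[2.6,4]$, $[4,6]$, $[6,8]$ and $[8,11]$, bound the left side below by its tangent at $3$, $5$, $7$ and $9$ respectively. Since $f$ is convex, it is enough to compare at the endpoints:

| $L$ | 2.6 | 4 | 6 | 8 | 11 |
|---|---|---|---|---|---|
| each adjacent tangent exceeds | 0.291 | 0.171 | 0.088 | 0.045 | 0.011 |
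| $f(L)$ is below | 0.265 | 0.161 | 0.085 | 0.041 | 0 |

So (9) fails for all $L\ge2.6$, which is the required contradiction. $\square$

## 6 Conclusion

The regret bound for Pareto UCB1 follows from one comparison between two arms and one application of Hoeffding's inequality. With the gap measured per objective, it holds for every number of objectives. With the Euclidean gap, the printed bound holds up to three objectives, and in general it needs a factor of order $D$. The same comparison gives the Pareto UCB2 bound with its printed constants. In both families, independence from the size of the Pareto front holds whether a round plays one non-dominated arm or all of them.
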